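# BAYESIAN NONPARAMETRIC BANDITS ARE PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

An arm with a Dirichlet process prior competes with an arm of known mean. The optimal selection depends on one number, the break-even value, which under geometric discounting is the Gittins index. We prove that computing this number is complete for polynomial space under polynomial-time Turing reductions. The result holds for the finite-horizon problem of Clayton and Berry and for every fixed rational discount factor. Moreover, optimal stopping rules have no circuits of polynomial size, whatever effort is spent in finding them, unless every problem in PSPACE has such circuits. The proof makes a single Pólya urn evaluate a quantified Boolean formula.

*AMS 2020 subject classifications.* Primary 62L15, 68Q17; secondary 62L05, 60G40.

*Key words and phrases.* Dirichlet bandits, one-armed bandits, Gittins index, optimal stopping, Pólya urn, computational complexity.

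## 1. Introduction

In a bandit problem one arm is selected at each stage, and its observation serves both as payoff and as information. Much of the theory reduces such problems to a comparison of one unknown arm with one known arm, and treats that comparison as the easy part. We show that for the standard nonparametric prior it is as hard as any problem solvable in polynomial space.

We use the model of Clayton and Berry (1985). Arm 2 always pays $\lambda$. Given $P$, the observations $X_1,X_2,\ldots$ from arm 1 are independent with distribution $P$, and $P$ is a Dirichlet process with parameter $\alpha$ (Ferguson, 1973). Write $M=\alpha(\mathbb R)$, and let $\mu$ be the mean of $\alpha/M$. The observations form a Pólya sequence: given the first $t$, the next has distribution $(\alpha+\sum_1^t\delta_{X_k})/(M+t)$ (Blackwell and MacQueen, 1973).

There are $n$ stages, and the payoff at stage $k$ is multiplied by $\gamma^{k-1}$. We treat two cases together:

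- **(U)** $\gamma=1$ and $n$ is finite;
- **(G)** $\gamma\in(0,1)$ is a fixed rational number and $n=\infty$.

Both are stopping problems (Berry and Fristedt, 1985). Let

$$V_n(\alpha,\lambda)=\sup_\tau E\sum_{k=1}^{\tau}\gamma^{k-1}(X_k-\lambda),\tag{1.1}$$

where the supremum is over stopping times with $1\le\tau\le n$. With $V_0=0$ and $\infty-1=\infty$,

$$V_n(\alpha,\lambda)=\mu-\lambda+\gamma E\big[V_{n-1}(\alpha+\delta_{X_1},\lambda)^+\big].\tag{1.2}$$

As a function of $\lambda$, $V_n$ decreases at a rate between $1$ and $\sum_{0\le k<n}\gamma^k$. Its root $\Lambda_n(\alpha)$ is the *break-even value*, and arm 1 is optimal if and only if $\lambda\le\Lambda_n(\alpha)$. In case (G) this is the index of Gittins and Jones (1974), which determines optimal strategies for any number of independent arms.

The qualitative behavior of $\Lambda_n$ is well understood. Clayton and Berry proved that it increases when $\alpha$ moves to the right, and that there is a break-even observation. Chattopadhyay (1994) treated two unknown arms. Yu (2011) proved monotonicity in the convex order and in $M$, and settled both conjectures of Clayton and Berry.

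What Clayton and Berry most wanted, however, was an explicit description of the optimal selection. They judged this to be "next to impossible" except for small horizons or small supports. Our purpose is to turn that judgment into a theorem.

The input to the *index problem* is a measure $\alpha$ with finitely many atoms, an integer $\ell$ and, in case (U), the horizon $n$. The positions and masses of the atoms are rationals written in binary, while $\ell$ and $n$ are written in unary. The output is a rational within $2^{-\ell}$ of $\Lambda_n(\alpha)$. A subroutine for this problem will be called the *oracle*.

Our main result, Theorem 4.1, says that in both cases **the index problem is solvable in polynomial space, and every problem in PSPACE is solvable in polynomial time with the oracle.** This rules out more than fast algorithms. A formula for $\Lambda_n$ assembled in polynomial time from explicit sums, even sums with exponentially many terms, would imply $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

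Known algorithms compute indices in time polynomial in the number of states of the arm (Katehakis and Veinott, 1987; Niño-Mora, 2011). For a Dirichlet arm with a given horizon that number can be exponential. The closest hardness results concern much richer models. PSPACE-hardness is known for games against nature (Papadimitriou, 1985), for partially observed decision processes and for restless bandits (Papadimitriou and Tsitsiklis, 1987, 1999). A budgeted problem with many arms is NP-hard (Madani, Lizotte and Greiner, 2004). We know of no earlier hardness result for the index of one arm with a conjugate prior.

The difficulty is that the model offers so little to work with. The decision maker can only stop, and so cannot choose the value of a variable. The observations are exchangeable, so their order cannot be prescribed. The expected payoff from the next selection depends on past values only through their sum.

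We deal with these obstacles as follows. In Section 2 a rare and very large atom produces a reward that is quadratic in time, and this serves as a clock. In Section 3 quantifiers are evaluated using only sums and positive parts. In Section 4 the small probability that the urn repeats an earlier observation carries information from one stopping decision to the next. Section 5 gives consequences for optimal strategies and the limits of the result.

## 2. An urn with a quadratic reward

In this section we define an auxiliary stopping problem and show that it occurs inside a Dirichlet bandit.

Fix a finite alphabet. Each letter $i$ has a rational *weight* $p_i>0$ and a rational *step* $x_i$, and $\bar p=\sum p_i\le\frac12$. Fix also a rational $y$ and a large integer $K$. A word $\omega=\omega_1\cdots\omega_t$ with $t<n$ has reward

$$r(\omega)=y+\sum_{s=1}^t x_{\omega_s}+\frac{Kt^2}{K+t}.\tag{2.1}$$

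A word of length $t<n-1$ can be lengthened by a *move*, of which there are two kinds.

- A *fresh move* appends a specified letter $i$ and has weight $\gamma Kp_i/(K+t)$.
- A *copy* appends the letter found at a specified position $s\le t$ and has weight $\gamma/(K+t)$.

A *continuation* $\nu$ is a finite sequence of moves. Let $|\nu|$ be its length, $c(\nu)$ its number of copies, $\pi(\nu)$ the product of its weights, and $\omega\nu$ the resulting word. The continuations and their weights depend on $\omega$ only through $t$. Define

$$Q(\omega)=\sup_{\mathcal S}\sum_{\nu\in\mathcal S}\pi(\nu)\,r(\omega\nu),\tag{2.2}$$

where $\mathcal S$ ranges over the sets of continuations that contain the empty one and are closed under taking prefixes. Then $Q$ is unchanged by rearranging the letters of $\omega$, and

$$Q(\omega)=r(\omega)+\sum_{|\nu|=1}\pi(\nu)\,Q(\omega\nu)^+.\tag{2.3}$$

Until Lemma 2.3, implied constants are bounded by polynomials in $t$, $|y|$, $\max|x_i|$ and, in case (U), $n$. They may depend on $\gamma$, but not on $K$ or the weights. "Large $K$" means larger than such a polynomial, evaluated at $t=0$.

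The moves from a word of length $t$ have total weight at most $\gamma\min(1,\bar p+t/K)$, of which copies contribute at most $\gamma t/K$. Hence

$$\sum_{\nu}\pi(\nu)|\nu|^2=O(\bar p+1/K),\qquad \sum_\nu\pi(\nu)c(\nu)=O(1/K).\tag{2.4}$$

**LEMMA 2.1.** *One can construct in polynomial time a measure $\alpha$ of mass $K-1$ such that, for every word $\omega$ of length $t<n$,*

$$(K-1+t)\,V_{n-t}(\alpha_\omega,0)=Q(\omega)+O(K^{-2}),\qquad\text{where }\ \alpha_\omega=\alpha+\sum_{s=1}^t\delta_{K+x_{\omega_s}}.$$

**PROOF.** Let $\Gamma_t=\sum_{k=1}^{n-t-1}\gamma^k$. Put $\beta=K+n-1$ in case (U) and $\beta=\gamma/(1-\gamma)$ in case (G). In both cases

$$\frac{K^3}{\beta}\Big(\frac{\Gamma_t}{K+t}-\frac{\Gamma_0}{K}\Big)=K^3\Big(\frac1{K+t}-\frac1K\Big)=-Kt+\frac{Kt^2}{K+t}.\tag{2.5}$$

Let $\alpha$ have mass $Kp_i$ at $K+x_i$ for each $i$. Let it have mass $w=K^{-4}$ at the point $J$ defined by $w(1+w)J=K^3/\beta$. Place the remaining mass, which is at least $K/4$, at the point $-J'$ for which

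$$\int x\,d\alpha=y-K^2\Gamma_0/\beta.$$

For large $K$ we have $J'\ge0$ and $J'=O(K^2)$.

Let $h=(X_1,\ldots,X_t)$ be a history not containing $J$, let $\alpha_h$ be the posterior parameter, and put $\widetilde Q(h)=(K-1+t)V_{n-t}(\alpha_h,0)$. By (1.2),

$$\widetilde Q(h)=\int x\,d\alpha_h+\gamma\sum_x\alpha_h\{x\}\,V_{n-t-1}(\alpha_h+\delta_x,0)^+.$$

Consider the term $x=J$. Once $J$ has been observed, each later observation equals $J$ with probability $(1+w)/(K+t)$. These observations contribute most if one never stops. The other observations contribute $O(K^2)$ under any rule. So this term equals

$$\frac{w(1+w)J\,\Gamma_t}{K+t}+O(K^{-2}).$$

With (2.5) we obtain

$$\widetilde Q(h)=y+\sum_{s=1}^t(X_s-K)+\frac{Kt^2}{K+t}+O(K^{-2})+\frac{\gamma}{K+t}\sum_{x\ne J}\alpha_h\{x\}\,\widetilde Q(hx)^+.\tag{2.6}$$

The last sum is absent if $t=n-1$. Its coefficients add up to at most $\gamma$. Since $\widetilde Q$ grows at most linearly in $t$ for fixed $\alpha$, (2.6) may be iterated in case (G) as well as in case (U).

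Suppose that $h$ contains $-J'$. Iterating (2.6) gives $\widetilde Q(h)\le C-K$ for some positive $C=O(1)$. Therefore $\widetilde Q(h)^+\le C^3/K^2=O(K^{-2})$.

It follows that on histories consisting of the points $K+x_i$, (2.6) is the recursion (2.3) with an error $O(K^{-2})$. The implied constant is polynomial in the length of the history. Subtracting (2.3) and iterating proves the lemma. □

**LEMMA 2.2.** *Regarded as a function of $y$, $Q(\omega)$ has a unique root. With the oracle it can be found in polynomial time to within $O(K^{-2})$. Consequently, for $y=0$ one can find a multiple $\widehat Q(\omega)$ of $K^{-2}$ such that*

$$\widehat Q(\omega)=\big(1+O(\bar p+1/K)\big)Q(\omega)+O(K^{-2}).$$

**PROOF.** By (2.2) and (2.4), $Q(\omega)$ increases in $y$ at a rate between $1$ and $1+O(\bar p+1/K)$, and its root is $O(1)$.

For a trial value of $y$, ask the oracle for $\Lambda_{n-t}(\alpha_\omega)$ to within $K^{-3}$. By Lemma 2.1, a nonnegative answer implies $Q(\omega)\ge-O(K^{-2})$, and a negative answer implies $Q(\omega)\le O(K^{-2})$. Bisection now locates the root. Take $\widehat Q(\omega)$ to be the negative of the estimate, suitably rounded. □

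We next show that the oracle can count. Extracting a count from second differences of an expected positive part is a known device; compare Hanasusanto, Kuhn and Wiesemann (2016).

**LEMMA 2.3.** *Every function in $\#\mathrm P$ can be computed in polynomial time with the oracle.*

**PROOF.** Counting the perfect matchings of a bipartite graph is $\#\mathrm P$-complete (Valiant, 1979). Let the graph have $k$ vertices on each side, numbered $0,\ldots,2k-1$ altogether, and let it have $E\ge1$ edges. To the $i$th edge $\{v,v'\}$ assign

$$a_i=(k+1)^v+(k+1)^{v'},\qquad\text{and put}\quad T=\sum_v(k+1)^v.$$

Let $Z$ be the number of sequences $(i_1,\ldots,i_k)$ with $a_{i_1}+\cdots+a_{i_k}=T$. No carries occur in base $k+1$, so $Z$ is $k!$ times the number of perfect matchings.

Put $A=kT+1$ and $q=1/(4E)$, and for $e\in\{-1,0,1\}$ put $u=kA+T+e$. Give each letter $i=1,\ldots,E$ weight $q$ and step $-R(A+a_i)$. Add a letter $0$ with weight $\varepsilon$ and step $Ru$. In case (U) take $n=k+2$. In this proof implied constants depend only on $\gamma$ and the graph, and are at most exponential in a polynomial of its size.

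Let $y=Ry'$ with $|y'|\le1$. By (2.2) and (2.4), $Q/R=Q^*+O(1/R+1/K)$ at the empty word. Here $Q^*$ is the value of the problem with constant $y'$, steps divided by $R$, no quadratic term, no copies, and move weights $\gamma p_i$.

For $i\ge1$ we have $Q^*(i)\le-1+O(\varepsilon)<0$. Since every letter other than $0$ has a negative step, $Q^*(0)=v(e)+O(\varepsilon+|y'|)$, where

$$v(e)=\sum_{l=0}^k(\gamma q)^l\sum_{i_1,\ldots,i_l\ge1}(u-lA-a_{i_1}-\cdots-a_{i_l})^+.$$

So the root of $Q^*(\emptyset)$ is $y'=-\gamma\varepsilon\,(v(e)+O(\varepsilon))$. Choose $1/\varepsilon$, $R$ and $K$ in this order, each large but of polynomial length. Lemma 2.2 then gives $v(e)$ to within $(\gamma q)^k/10$.

The terms of $v(e)$ with $l<k$ are affine in $e$. Hence $v(1)-2v(0)+v(-1)=(\gamma q)^kZ$, which determines $Z$. □

We shall use Lemma 2.3 in its usual form. With the oracle one can sum, over all strings of a given polynomial length, nonnegative rationals that are computable in polynomial time and have a known common denominator.

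## 3. Evaluating quantifiers by stopping

Let $\varphi$ be a Boolean formula in $m+1$ variables, $m\ge2$, which is $0$ whenever its first variable is $0$. Let each of $\circ_1,\ldots,\circ_m$ be either AND or OR. For binary strings $\xi$ define

$$f(\xi)=\varphi(\xi)\quad\text{if }|\xi|=m+1,\qquad f(\xi)=f(\xi0)\circ_jf(\xi1)\quad\text{if }1\le|\xi|=j\le m.$$

Finding $f(1)$ is the problem of evaluating a quantified Boolean formula, which is PSPACE-complete (Stockmeyer and Meyer, 1973). Note that $f(\xi)=0$ whenever $\xi$ begins with $0$.

A *message* of level $j$, $0\le j\le m$, is a pair $e=(\xi,u)$ with $|\xi|=j$ and $u=(u_0,u_1)\in\{0,1\}^2$. We identify it with the integer whose binary digits are $\xi u_0u_1$. It represents the guess that $f(\xi0)=u_0$ and $f(\xi1)=u_1$. Its *score* $S(e)\in\{0,1,2\}$ is the number of these two equations that hold.

A *card* of level $j$, $1\le j\le m$, is a quadruple $a=(\xi,u,b,u')$, where $(\xi,u)$ is a message of level $j-1$, $b\in\{0,1\}$ and $u'\in\{0,1\}^2$. Define

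$$\operatorname{in}(a)=(\xi,u),\qquad\operatorname{out}(a)=(\xi b,u'),\qquad\chi(a)=1\{u_b\ne u_0'\circ_ju_1'\},$$

$$G(a)=S(\operatorname{out}(a))-1-\chi(a).$$

Let $T_j(e)$ be the number of cards of level $j$ with $\operatorname{in}(a)<e$ and $\chi(a)=1$. Since $\chi$ does not depend on $\xi$, $T_j$ is computable in polynomial time.

The next identity expresses the scores at one level through those at the following level.

**LEMMA 3.1.** *If $L\ge2$ and $e$ is a message of level $j-1$, then*

$$\sum_a\big[G(a)+L(e-\operatorname{in}(a))\big]^+=S(e)+4Le(e+1)-T_j(e),\tag{3.1}$$

*where the sum is over the cards of level $j$.*

**PROOF.** Since $-2\le G\le1$, the cards with $\operatorname{in}(a)>e$ contribute nothing.

Suppose $\operatorname{in}(a)=e=(\xi,u)$, and fix $b$. Then $G(a)$ is positive only when both entries of $u'$ are correct and $\chi(a)=0$. In that event it equals $1$. Such a card exists exactly when $u_b=f(\xi b)$, and is then unique. So these cards contribute $S(e)$.

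For $\operatorname{in}(a)=e'<e$ the bracket is nonnegative. There are eight cards with input $e'$, and $S(\operatorname{out}(a))-1$ sums to zero over them, whatever the values of $f$. So these cards contribute $8L\sum_{e'<e}(e-e')-T_j(e)$ in all. □

We also need to recognize a card by a single linear equation. The encoding is of the kind used for the knapsack problem by Karp (1972).

**LEMMA 3.2.** *One can construct in polynomial time an integer $D=2d\ge4$ and affine functions $Y_1,\ldots,Y_m$ on $\{0,1\}^D$, with integer coefficients, such that:*

(i) *the zeros of $Y_j$ correspond one-to-one to the cards of level $j$, and the zero for a given card is computable in polynomial time;*

(ii) *at the zero for $a$, the terms of $Y_j$ involving the last $d$ bits add up to $e=\operatorname{out}(a)$;*

(iii) *on these zeros, $\operatorname{in}(a)$, $\chi(a)$ and $e(e+1)$ agree with explicitly given affine functions, and so does $T_{j+1}(e)$ if $j<m$, or $S(e)$ if $j=m$.*

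**PROOF.** The quantities in (iii) are computable in polynomial time, the last by two evaluations of $\varphi$. Take a circuit of NAND gates that computes their binary digits from the bits of $a$.

Use one bit for each input and each gate, and one auxiliary bit for each gate. For a gate with inputs $b_1,b_2$, output $b_3$ and auxiliary bit $b_4$, impose

$$b_1+b_2+2b_3-b_4-2=0.$$

This has a unique solution $(b_3,b_4)$, in which $b_3$ is the NAND of $b_1$ and $b_2$. Pad to a common number $d$ of bits, imposing the equation $b=0$ on each added bit.

Multiply the left sides of the equations by distinct powers of $5$ and add them, obtaining $Z_j$. Each left side lies in $[-3,2]$, so $Z_j=0$ only when all the equations hold. Let $U$ be the integer whose binary digits are the last $d$ bits, and put

$$Y_j=2^dZ_j-\operatorname{out}(a)+U,$$

where $a$ is read from the input bits. As $|U-\operatorname{out}(a)|<2^d$, we have $Y_j=0$ if and only if $Z_j=0$ and $U=\operatorname{out}(a)$. □

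## 4. The complexity of the break-even value

We now choose the urn of Section 2 so that (2.3) carries out (3.1).

Let $N=mD$ and $y=0$, and in case (U) let $n=3N$. Every letter will have the same small weight $p$, the reciprocal of a power of $2$. Put

$$K=p^{-3N},\qquad\eta_j=p^{D(m+1-j)}\quad(0\le j\le m).\tag{4.1}$$

Thus $\eta_{j-1}=p^D\eta_j$ and $1/K\le p\eta_0$.

Throughout this section, implied constants are independent of $p$ and at most exponential in a fixed polynomial of the size of the quantified formula. Every requirement that $p$ be small is therefore met by $p=2^{-P}$, where $P$ is a suitable polynomial in that size. All numbers in the construction then have polynomial length.

Divide the *slots* $s=1,\ldots,N$ into $m$ consecutive *blocks* of length $D$. The first $d$ slots of a block are *high*, and the last $d$ are *low*. The letters are the pairs $(s,b)$ with $b\in\{0,1\}$.

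A word is *complete of level $j$* if it has length $jD$ and its $s$th letter belongs to slot $s$ for every $s$. It is *legal* if, in addition, the bits in block $i$ form a zero of $Y_i$ for each $i\le j$. We identify a legal word with its sequence of cards $a_1\cdots a_j$.

Let $B=D+2$. Put $\rho_s=B^{-s}$, except in the last slot of each block, where $\rho_s$ is chosen to make the sum over the block zero. For $s$ in block $j$ put

$$g_s=-(2j-1)D+\rho_s+\begin{cases}2D&\text{if $s$ is high},\\-2D&\text{if $s$ is low}.\end{cases}$$

The *height* $H(\omega)$ of a word of length $t$ is $t^2$ plus the sum of $g_s$ over the slots of its letters. Heights are multiples of $B^{-N}$, and complete words have height zero. The steps will be small perturbations of the $g_s$, so that the height is a first approximation to $Q$.

**LEMMA 4.1.** *Append between $1$ and $D+1$ letters to a complete word of level $j\ge0$.*

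(i) *The resulting height is zero if and only if the appended letters consist of one letter from each slot of block $j+1$.*

(ii) *If they occupy the first $k$ slots of block $j+1$, once each, with $0<k<D$, then the height is positive.*

(iii) *If one letter is appended, the height is positive when its slot is in block $j-1$ or is a high slot of block $j$. It is negative for a low slot of block $j$.*

**PROOF.** Let $k_s$ count the appended letters in slot $s$, and let $s^*$ be the last slot in the block of $s$. The height is an integer plus $\sum_s(k_s-k_{s^*})B^{-s}$, and $|k_s-k_{s^*}|<B$. If the height is zero, reduction modulo $B$ at the last nonzero coefficient shows that all these coefficients vanish. The counts are then constant on each block. Since $D+1<2D$, the letters fill exactly one block $i$. The height in that case is $(2j+1)D^2-(2i-1)D^2$, which proves (i).

In (ii) the height differs by less than $1$ from $2D\min(k,D-k)-k(D-k)$, which is at least $D$.

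For one letter from block $i$ the height is $2(j-i)D+D+1\pm2D+\rho_s$, which gives (iii). □

Fix $1\le j\le m$, and consider continuations of a complete word of level $j$. Call $\nu$ *short* if it has at most $D$ fresh moves and at most one copy. The resulting height depends only on $j$ and $\nu$.

If a nonempty short $\nu$ gives height zero, then by Lemma 4.1 it consists of $D$ fresh moves filling block $j+1$. It therefore determines a value $Y_{j+1}(\nu)$. Call a nonempty short $\nu$

- *positive* if $H>0$, or if $H=0$ and $Y_{j+1}(\nu)>0$;
- *negative* if $H<0$, or if $H=0$ and $Y_{j+1}(\nu)<0$;
- *tied* otherwise.

The tied continuations are the orderings of the letters of the cards of level $j+1$. There are none when $j=m$.

Let $\mathcal A_j$ be the set of short continuations all of whose nonempty prefixes, including the whole continuation, are positive. It contains the empty continuation. For $s\le jD$ define

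$$\theta_j=\sum_{\nu\in\mathcal A_j}\pi(\nu),\qquad\psi_{j,s}=K\sum_{\substack{\nu\in\mathcal A_j\\ \nu\text{ copies position }s}}\pi(\nu).$$

For $j<m$, let $\kappa_j$ be the total weight of those orderings of a fixed card of level $j+1$ whose proper prefixes lie in $\mathcal A_j$. Nonempty proper prefixes have nonzero height, so $\kappa_j$ does not depend on the card.

By Lemma 2.3 all these numbers can be computed exactly with the oracle. Each fresh move contributes a factor of at most $p$, so Lemma 4.1 gives

$$\theta_j=1+O(p),\qquad\psi_{j,s}=O(1),\qquad(\gamma p/2)^D\le\kappa_j\le D!\,p^D,\tag{4.2}$$

$$\psi_{j,s}=\begin{cases}\gamma+O(p)&\text{if $s$ is in block $j-1$ or is high in block $j$},\\O(p)&\text{if $s$ is low in block $j$}.\end{cases}\tag{4.3}$$

Formula (4.3) is the source of the urn's memory. At the end of block $j$, repeating a low letter of that block would make one stop. One block later it would not, and the exact value of that letter begins to matter.

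Define

$$\sigma_m=\frac{\gamma\eta_{m-1}}{2\,N!},\qquad\sigma_j=\kappa_j\sigma_{j+1}\quad(1\le j<m),\qquad L_j=\frac{\gamma\eta_{j-1}}{\sigma_j}.\tag{4.4}$$

By (4.2) and the inequality $(D!)^m\le N!$, we have $L_j\ge2$ and $L_j=O(1)$. For a card $a$ of level $j$, with $e=\operatorname{out}(a)$, let

$$A_j(a)=-1-\chi(a)-L_j\operatorname{in}(a)+\begin{cases}T_{j+1}(e)-4L_{j+1}e(e+1)&\text{if }j<m,\\S(e)&\text{if }j=m.\end{cases}\tag{4.5}$$

By Lemma 3.2, $A_j$ is given by an affine function of the bits $b_s$ of block $j$, with coefficients $O(1)$. Write

$$Y_j=\sum_s z_{s,b_s},\qquad A_j=\sum_s v_{s,b_s},$$

where the sums are over block $j$ and the constant terms are assigned to its first slot. For $s$ in block $j$, the step of the letter $(s,b)$ is

$$x_{s,b}=g_s+(c_j-c_{j-1})1\{s=jD\}+\eta_jz_{s,b}+\frac{\zeta_{s,b}}K,\qquad\zeta_{s,b}=\frac{\sigma_jv_{s,b}-\eta_j\psi_{j,s}z_{s,b}}{\theta_j}.\tag{4.6}$$

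Here $c_0=0$, and $c_1,\ldots,c_m$ remain to be chosen. Note that $\zeta_{s,b}=O(\eta_j)$.

To choose the $c_j$ we use one reference word at each level. Let $\omega_j^*$ be the legal word whose cards are

$$a_i=(0^{i-1},(1,1),0,(1,1))\quad(i<j),\qquad a_j=(0^{j-1},(1,1),0,(0,0)).$$

We adopt the convention $\operatorname{out}(a_0)=(\emptyset,(1,1))$ for all words. The last card of $\omega_j^*$ has $S(\operatorname{out}(a_j))=2$ and $\chi(a_j)=1$. Hence this word satisfies

$$G(a_j)=0,\qquad\operatorname{out}(a_{j-1})=\operatorname{in}(a_j).\tag{4.7}$$

**LEMMA 4.2.** *With the oracle one can find in polynomial time rationals $c_1,\ldots,c_m=O(p)$ such that $Q(\omega_j^*)=O(K^{-2})$ for all $j$.*

**PROOF.** Let $\mathbf c=(c_1,\ldots,c_m)$, and let $\mathbf q(\mathbf c)$ be the vector of the $Q(\omega_j^*)$. We use the maximum norm.

We have $r(\omega_j^*)=c_j+O(1/K)$, where the second term does not depend on $\mathbf c$. Replacing $\mathbf c$ by $\mathbf c'$ changes $r(\omega_j^*\nu)$ by at most $(1+2|\nu|)\|\mathbf c-\mathbf c'\|$. So by (2.2) and (2.4),

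$$\mathbf q(0)=O(p),\qquad\mathbf q(\mathbf c)-\mathbf q(\mathbf c')=\mathbf c-\mathbf c'+O(p\|\mathbf c-\mathbf c'\|).$$

Start at $\mathbf c=0$ and repeatedly subtract the estimate of $\mathbf q(\mathbf c)$ given by Lemma 2.2. After a round, the norm of the new $\mathbf q$ is

$$O(p\|\mathbf q\|)+O(K^{-2})\le\tfrac12\|\mathbf q\|+O(K^{-2}).$$

After $2\log_2K$ rounds it is $O(K^{-2})$. The total movement of $\mathbf c$ is $O(p+K^{-2}\log K)=O(p)$, and its entries remain multiples of $K^{-2}$. □

Fix these values of the $c_j$. We next reduce (2.3) to a recursion on legal words.

**LEMMA 4.3.** *For $1\le j\le m$ there is a number $C_j$ such that every legal word $\omega$ of level $j$ satisfies*

$$KQ(\omega)=C_j+\sum_{i=1}^j\ \sum_{s\in\text{block }i}\big(\theta_j\zeta_{\omega_s}+\eta_i\psi_{j,s}z_{\omega_s}\big)+\kappa_j\sum_aKQ(\omega a)^++O(p\eta_{j-1}).\tag{4.8}$$

*The last sum is over the cards of level $j+1$, and is absent if $j=m$.*

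**PROOF.** We begin with a comparison. Let $\omega$ and $\omega'$ be complete words of the same level $i$, and put $\Delta=r(\omega)-r(\omega')$. The steps of corresponding letters differ by $O(\eta_i)$, so

$$r(\omega\nu)-r(\omega'\nu)=\Delta+O(c(\nu)\eta_i)$$

for every continuation $\nu$. By (2.2) and (2.4), for $|\nu|\le D+2$,

$$Q(\omega\nu)-Q(\omega'\nu)=(1+O(p))\Delta+O\big((c(\nu)+1/K)\,\eta_i\big).\tag{4.9}$$

If both words are legal, the $z$-terms sum to zero in each block, and $\Delta=O(\eta_i/K)$.

Now let $\omega$ be legal of level $j$. We claim that $Q(\omega\nu)>0$ for positive $\nu$ and $Q(\omega\nu)<0$ for negative $\nu$. There are two cases.

In case (i), $H(\omega\nu)\ne0$. By (2.2), (2.4) and (4.6), $Q(\omega\nu)=H(\omega\nu)+O(p)$. Since $|H(\omega\nu)|\ge B^{-N}$, the claim follows.

In case (ii), $H(\omega\nu)=0$. Then $\omega\nu$ is a rearrangement of a complete word of level $j+1$. Compare that word with $\omega_{j+1}^*$, using (4.9) with the empty continuation and Lemma 4.2. This gives

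$$Q(\omega\nu)=(1+O(p))\,\eta_{j+1}Y_{j+1}(\nu)+O(\eta_{j+1}/K).$$

As $Y_{j+1}(\nu)$ is a nonzero integer, the claim follows again.

We may therefore expand (2.3) throughout $\mathcal A_j$:

$$Q(\omega)=\sum_{\nu\in\mathcal A_j}\pi(\nu)r(\omega\nu)+\sum_{\nu\in\partial\mathcal A_j}\pi(\nu)Q(\omega\nu)^+.\tag{4.10}$$

Here $\partial\mathcal A_j$ consists of the continuations outside $\mathcal A_j$ that extend a member of $\mathcal A_j$ by one move.

Apart from a term independent of $\omega$, the first sum in (4.10) is

$$\sum_{s\le jD}(\theta_j+\psi_{j,s}/K)\,x_{\omega_s}.$$

Insert (4.6), and use again that the $z$-terms sum to zero in each block. The result is a constant, plus $1/K$ times the double sum in (4.8), plus $O(\eta_j/K^2)$.

In the second sum of (4.10), negative continuations contribute nothing. Tied continuations contribute exactly $\kappa_j\sum_aQ(\omega a)^+$.

The remaining continuations are not short. They have length at most $D+2$, so there are $O(1)$ of them. By (4.9), replacing $\omega$ by $\omega_j^*$ changes the term for such a $\nu$ by

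- $O(p^{D+1})\cdot O(\eta_j/K)$, if $\nu$ has $D+1$ fresh moves and no copy;
- $O(p^{D+1}/K)\cdot O(\eta_j)$, if it has $D+1$ fresh moves and one copy;
- $O(K^{-2})\cdot O(\eta_j)$, if it has two copies.

By (4.1) each of these is $O(p\eta_{j-1}/K)$. So these terms are constant to within the stated error. □

**PROPOSITION 4.1.** *Every legal word $\omega=a_1\cdots a_j$, $1\le j\le m$, satisfies*

$$\frac{KQ(\omega)}{\sigma_j}=G(a_j)+L_j\big(\operatorname{out}(a_{j-1})-\operatorname{in}(a_j)\big)+O(p).\tag{4.11}$$

**PROOF.** We evaluate the double sum in (4.8) block by block. By (4.6), block $j$ contributes exactly $\sigma_jA_j(a_j)$. If $j\ge2$, block $j-1$ contributes

$$\eta_{j-1}\sum_{s\in\text{block }j-1}\Big(\psi_{j,s}-\frac{\theta_j}{\theta_{j-1}}\psi_{j-1,s}\Big)z_{\omega_s}+O(\sigma_{j-1}).$$

By (4.2) and (4.3), the factor in parentheses is $O(p)$ for high slots and $\gamma+O(p)$ for low slots. So by Lemma 3.2(ii) this contribution is

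$$\gamma\eta_{j-1}\operatorname{out}(a_{j-1})+O(p\eta_{j-1}).$$

Any earlier blocks contribute $O(\eta_{j-2})=O(p\eta_{j-1})$. Dividing (4.8) by $\sigma_j$ and using (4.4), we obtain

$$\frac{KQ(\omega)}{\sigma_j}=C_j'+A_j(a_j)+L_j\operatorname{out}(a_{j-1})+\sum_a\Big[\frac{KQ(\omega a)}{\sigma_{j+1}}\Big]^++O(p),\tag{4.12}$$

where $C_j'$ does not depend on $\omega$. This holds for $j=1$ as well, since $\operatorname{out}(a_0)$ is constant.

We proceed by downward induction on $j$. For $j=m$ the sum in (4.12) is absent. For $j<m$, the induction hypothesis and Lemma 3.1 show that it equals

$$S(e)+4L_{j+1}e(e+1)-T_{j+1}(e)+O(p),\qquad e=\operatorname{out}(a_j).$$

In either case (4.5) turns (4.12) into (4.11), with the additional constant $C_j'$ on the right.

Now take $\omega=\omega_j^*$. The left side is $O(1/(K\eta_0))=O(p)$ by Lemma 4.2, and the explicit terms on the right vanish by (4.7). Hence $C_j'=O(p)$.

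Each level multiplies the inherited error by at most twice the number of cards, that is, by at most $2^{m+5}$. The implied constants therefore remain of the permitted size. □

**THEOREM 4.1.** *In case (U), and in case (G) for every fixed rational $\gamma\in(0,1)$, the index problem can be solved in polynomial space and is PSPACE-hard under polynomial-time Turing reductions.*

**PROOF.** Given a quantified formula, construct the urn above. By Lemmas 2.3, 3.2 and 4.2 this takes polynomial time with the oracle.

Consider the four cards $a=(\emptyset,(1,1),1,u')$ of level $1$. By Lemma 2.2 and Proposition 4.1,

$$K\widehat Q(a)/\sigma_1=G(a)+O(p).$$

Rounding gives the integers $G(a)$. One of them equals $1$ if and only if $f(10)\circ_1f(11)=1$, that is, if and only if $f(1)=1$. This proves hardness.

For the upper bound, let $n$ be finite and $\lambda$ rational, and evaluate (1.2) depth first. The recursion has depth $n$, and its values have a common denominator of polynomial length. So the sign of $V_n(\alpha,\lambda)$ is found in polynomial space. Bisection between the smallest and largest atoms then gives $\Lambda_n(\alpha)$.

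In case (G), let $R$ be the distance between these two atoms. Truncation at horizon $n'$ changes $V$ on this interval, and hence its root, by at most $R\gamma^{n'}/(1-\gamma)$. A polynomial value of $n'$ therefore suffices. □

## 5. Consequences for optimal strategies

We first restate the theorem in terms of selections. Let $c_n(\alpha,\lambda)$ be the break-even observation of Clayton and Berry (1985, Theorem 3.2). After $X_1=x$, arm 1 is optimal if and only if $x\ge c_n(\alpha,\lambda)$.

**COROLLARY 5.1.** *In case (U), deciding whether arm 1 is optimal and deciding whether $x\ge c_n(\alpha,\lambda)$ are both PSPACE-complete under polynomial-time Turing reductions. In case (G), deciding whether arm 1 is optimal is PSPACE-hard under such reductions.*

**PROOF.** A test for $\lambda\le\Lambda_n(\alpha)$ solves the index problem by bisection. Every measure submitted to the oracle above has an atom of mass greater than $1$, so it has the form $\alpha'+\delta_x$ with $\alpha'$ nonnull. In case (U) the test for such a measure is whether $x\ge c_{n+1}(\alpha',\lambda)$. Membership in PSPACE was shown in the proof of Theorem 4.1. □

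An optimal rule might be hard to find and yet easy to write down. The next result excludes this as well, under a standard assumption.

**COROLLARY 5.2.** *Consider either case, with $\lambda=0$. Suppose that for every input some optimal stopping rule in (1.1) has its decision after $t$ observations computed by a Boolean circuit of size polynomial in $t$ and the input length. Then $\mathrm{PSPACE}\subseteq\mathrm P/\mathrm{poly}$.*

**PROOF.** Fix a language in PSPACE and a length $k\ge2$. Membership of $\xi\in\{0,1\}^k$ is expressed by one quantified formula of polynomial size with free variables $\xi$. Order the variables in Section 3 so that $\xi$ follows the first variable and is followed by an unused variable. Then $f(1\xi0)=f(1\xi1)$ is the indicator of membership. Construct the urn and the measure $\alpha$ of Lemma 2.1 for this formula. They depend on $k$ but not on $\xi$.

Given $\xi$, form the legal word $a_1\cdots a_{k+1}$ whose cards follow the prefixes of $1\xi$ and have all guesses equal to $(1,1)$. Then $\operatorname{out}(a_k)=\operatorname{in}(a_{k+1})$, and $G(a_{k+1})$ is $1$ or $-1$ according as $\xi$ is or is not in the language. By Proposition 4.1 and Lemma 2.1, the value $V$ after these observations has the same sign.

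Present the letters in order of decreasing $g_s$. Each prefix then has height at least that of the prefix of the same length in the natural order. By Lemma 4.1(ii), the latter height is positive unless the length is a multiple of $D$. At a proper positive multiple of $D$ it is zero, but the inequality is strict. This is because a high slot of block $i+1$ has larger $g_s$ than a low slot of block $i$.

Thus every nonempty proper prefix has positive height, and so has $V>0$. Every optimal rule therefore reaches the end of this history with positive probability. Its decision there determines whether $\xi$ is in the language. The history is computable from $\xi$ by a circuit of polynomial size, and the result follows. □

**REMARK.** The two exceptions named by Clayton and Berry are tractable. With $k$ atoms and horizon $n$, (1.2) involves at most $\binom{n+k}{k}$ posterior parameters. The problem is therefore solvable in polynomial time when either $k$ or $n$ is bounded.

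Our construction uses an exponentially large prior weight and exponentially small differences between values, so it does not preclude useful approximations. Suppose the atoms lie in $[0,1]$. Moving each atom by at most $\varepsilon$ changes $\Lambda_n$ by at most $\varepsilon$, as is seen by coupling the urns. In case (G), rounding and truncation then give accuracy $\varepsilon$ in time $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial in the input length. High precision is thus a necessary part of the theorem in that case, unless PSPACE is contained in quasi-polynomial time. In case (U) we do not know whether accuracy $\varepsilon$ can be achieved in time polynomial in the input length and $1/\varepsilon$.
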